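\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\one}{\mathbf{1}}
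\DeclareMathOperator{\id}{id}
\allowdisplaybreaks

\begin{document}

\title[]{The optimal number of neural networks and training samples\\for affine parabolic SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many neural networks are needed to approximate the terminal value of an affine parabolic stochastic partial differential equation by a sum of networks with random coefficients. With one network per Wick polynomial, the error decays in general no faster than a power of the number $n$ of networks. We construct a universal system of iterated It\^o integrals for which the worst-case error, for finitely many Brownian motions and independently of the space dimension, is $n^{-(1/4+o(1))\log\log n/\log\log\log n}$. A heat equation on the line with multiplicative noise shows that no choice of networks and random coefficients improves this rate, the constant $1/4$ included. The same expression is the minimax error for learning the solution from $n$ samples. We also obtain matching bounds for infinite-dimensional noise.
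\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$, a separable real Hilbert space $H$, and independent real-valued Brownian motions $W:=(W^{(i)})_{i\in\N}$ on a probability space $(\Omega,\mathcal F,\mathbb P)$. We study the terminal value $X_T$ of the affine stochastic partial differential equation
\begin{equation}\tag{SPDE}\label{SPDE}
\begin{cases}
dX_t=(AX_t+f)\,dt+\sum_{i=1}^\infty\sqrt{\lambda_i}\,(B_iX_t+v_i)\,dW^{(i)}_t,\qquad t\in[0,T],\\
X_0=\chi_0 .
\end{cases}
\end{equation}
Here $A$ generates an analytic semigroup, the operators $B_i$ are bounded, and $f,v_i,\chi_0\in H$. The numbers $\lambda_1\ge\lambda_2\ge\dots\ge0$, with $0<\sum_i\lambda_i<\infty$, are the eigenvalues of the noise covariance. Examples are stochastic heat equations and Zakai equations with bounded observation function, in any space dimension. The precise setting is described in Section~\ref{SecSPDE}.

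Wiener chaos methods separate the spatial variable of such an equation from its randomness (see e.g.~\cite{LMR}). Neufeld and Schmocker \cite{NS} use neural networks for the spatial factors, and related architectures appear in \cite{ABR,Shi}. The approximations in \cite{NS} have the form
\begin{equation}\label{EqAnsatz}
X_T\approx\sum_{j=1}^n\varphi_j\,\eta_j ,
\end{equation}
where $\varphi_j\in H$ are networks and $\eta_j$ runs through the $n=\binom{IJ+K}{K}$ Wick polynomials of degree at most $K$ in $I$ Brownian motions and $J$ time modes. The bound stated in \cite[Theorems~4.8 and~4.10, Remark~4.11]{NS} reaches accuracy $\varepsilon$ with\footnote{The rate in $J$ is derived there from $\sum_j\|g_j\|_{L^1}^2<\infty$, where $(g_j)$ is the basis of $L^2([0,T])$. This condition fails for the cosine basis, where $\|g_j\|_{L^1}=2\sqrt{2T}/\pi$ for $j\ge2$. We quote the rate only for comparison and do not use it.} $J\approx\varepsilon^{-2}$ and $K\approx\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The resulting number of networks grows faster than every power of $1/\varepsilon$.

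In this paper, we find out how far $n$ can be reduced. If the $\eta_j$ are Wick polynomials, then a power of $1/\varepsilon$ is unavoidable, whatever the time basis and the index set (Proposition~\ref{PropWick}). We therefore replace them by explicit iterated It\^o integrals, which depend on the coefficients of \eqref{SPDE} only through a bound on their size. For finitely many Brownian motions,
\begin{equation}\label{EqCount}
n=(1/\varepsilon)^{(4+o(1))\frac{\log\log\log(1/\varepsilon)}{\log\log(1/\varepsilon)}}
\end{equation}
networks then suffice, without any compactness or spatial smoothness. Our main result is the matching lower bound (Theorem~\ref{ThmSharp}). We construct one smooth function $h:\R\to[-1,1]$ such that the equation
\begin{equation*}
dX_t=\partial_u^2X_t\,dt+h(u)X_t\,dW^{(1)}_t,\qquad X_0=1,
\end{equation*}
requires \eqref{EqCount} terms in a weighted $L^2$-space, even if both $\varphi_j$ and $\eta_j$ are arbitrary and adapted to $h$. On this scale, a one-dimensional Zakai equation is thus as hard as any equation of the form \eqref{SPDE}.

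Furthermore, we treat infinite-dimensional noise. If $\lambda_i=\exp(-i^{1/\kappa})$, the constant $4$ in \eqref{EqCount} becomes $4+2\kappa$. If $\lambda_i=i^{-\varrho}$, the optimal error exceeds the noise tail $(\sum_{i>n}\lambda_i)^{1/2}$ by a factor whose logarithm has exact order $(\log n)^{\varrho/(\varrho+1)}$ (Theorem~\ref{ThmPoly}). We also show that \eqref{EqCount} is the minimax number of samples for supervised learning of $X_T$, and that least squares attains it (Theorem~\ref{ThmLearn}).

Finally, let us relate this to earlier work. The best error in \eqref{EqAnsatz} is governed by the eigenvalues of $\E[X_T\otimes X_T]$, so the closest results concern Lyapunov equations. In the case corresponding to finite-dimensional additive noise, Opmeer \cite{Opmeer} and Stillfjord \cite{Still} proved decay like $e^{-c\sqrt n}$. For the algebraic equation with multiplicative terms, Benner and Breiten \cite{BB} treated $B_i$ of low rank. Jarlebring, Mele, Palitta, and Ringh \cite[Theorem~2.4]{JMPR} allowed general $B_i$ by approximating each factor in a Neumann series. Our upper bound starts from the same idea, but their count of terms would give a fixed power of $1/\varepsilon$ here. We combine it with the geometric meshes of $hp$ time stepping \cite{SS} and the $\ell^p$-summability argument for parametric PDEs \cite{CD}. For bounded $A$ and finitely many Brownian motions, the classical signature expansion already converges faster than any power of $n$, though not uniformly in $\|A\|$. See \cite{ABPR} for recent work on signature expansions, and \cite{CGW} for features built from a known differential operator. The general theory of widths and minimax rates for holomorphic maps \cite{CD,HWZ,LZ} exploits decay in the input, whereas Brownian motion has widths of order $n^{-1/2}$. We know of no earlier lower bound of the type \eqref{EqCount}.

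\subsection{Outline}
Section~\ref{SecSPDE} introduces the class of equations and the error criterion. Section~\ref{SecRates} contains the upper and lower bounds for the number of networks, and Section~\ref{SecLearn} those for the number of samples. The proofs are collected in Section~\ref{SecProofs}.

\subsection{Notation}
We write $\|Y\|_{L^2}:=\E[\|Y\|^2]^{1/2}$ for real-valued and $H$-valued random variables. Norms of operators and matrices are operator norms. For a word $\bi\in\N^k$ we put $\lambda_\bi:=\lambda_{i_1}\cdots\lambda_{i_k}$. The Laplace transform of a compactly supported signed measure or function $\tau$ is $\widehat\tau(x):=\int e^{-xy}\,\tau(dy)$. For large $n$ we abbreviate
\begin{equation*}
\psi(n):=\frac{\log\log n}{\log\log\log n}.
\end{equation*}

\section{Affine parabolic SPDEs}\label{SecSPDE}

\subsection{The class of equations}
The horizon $T$ and the sequence $(\lambda_i)$ are fixed throughout.

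\begin{assumption}\label{AssSPDE}
There is a constant $L\ge1$ with the following properties.
\begin{enumerate}
\item $A$ generates an analytic $C_0$-semigroup $(S_t)$ with $\|S_t\|\le L$ and $\|tAS_t\|\le L$ for $t\in(0,T]$.
\item The norms of $f$, $\chi_0$, and of all $B_i$ and $v_i$ are at most $L$.
\end{enumerate}
\end{assumption}

Under this assumption, \eqref{SPDE} has a unique mild solution, and $\sup_{t\le T}\|X_t\|_{L^2}<\infty$ (see \cite[Theorem~7.2]{DPZ}). Let $\cC_L(H)$ be the set of terminal values $X_T$ of all such equations. Since a bounded linear drift can be absorbed into $A$, this covers the autonomous equations in \cite[Assumption~4.2]{NS} whose semigroup is analytic. Neither restriction can be dropped, see Remark~\ref{RemNecessary}.

\begin{example}\label{ExHeat}
Let $H:=L^2(\R,(1+|u|)^{-2}du)$, let $h_i:\R\to\R$ be measurable with $\sum_i|h_i|\le1$, and consider
\begin{equation}\label{EqHeat}
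dX_t=\partial_u^2X_t\,dt+\sum_{i=1}^\infty\sqrt{\lambda_i}\,h_iX_t\,dW^{(i)}_t,\qquad X_0=1 .
\end{equation}
This is the Zakai equation of a Brownian signal with flat prior, under the reference measure. The operator $S_t$ is the convolution with $p_t(y):=(4\pi t)^{-1/2}e^{-y^2/(4t)}$. Translation by $y$ has norm at most $1+|y|$ on $H$, and $\int(p_t+t|\partial_tp_t|)(y)(1+|y|)\,dy$ is bounded for $t\le T$. Hence Assumption~\ref{AssSPDE} holds with a constant $L_0$ depending only on $T$. The example also satisfies \cite[Assumptions~4.1 and~4.2]{NS}.
\end{example}

\subsection{Expansion into iterated integrals}
Let $\Sigma_k:=\{s\in(0,\infty)^k:s_1+\dots+s_k<T\}$, and put $s_{k+1}:=T-s_1-\dots-s_k$ for $s\in\Sigma_k$. For $\bi\in\N^k$ and a square-integrable function $g$ on $\Sigma_k$ with values in $\R$ or $H$, define
\begin{equation*}
\cI_\bi(g):=\int_{T>t_1>\dots>t_k>0}g(T-t_1,t_1-t_2,\dots,t_{k-1}-t_k)\,dW^{(i_k)}_{t_k}\cdots dW^{(i_1)}_{t_1}.
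\end{equation*}
We regard $\Sigma_0$ as a point of mass one and $\cI_\emptyset$ as the identity. By It\^o's isometry, each $\cI_\bi$ is an isometry into the $k$-th Wiener chaos, and different words have orthogonal ranges. The following lemma is standard, and we recall its proof in Section~\ref{SecProofAux}.

\begin{lemma}\label{LemChaos}
Let Assumption~\ref{AssSPDE} hold.
\begin{enumerate}
\item The process $(X_t,1)$ solves an equation of the form \eqref{SPDE} on $H\oplus\R$ with $f=v_i=0$, which satisfies Assumption~\ref{AssSPDE} with constant $(2+T)L^2$.
\item If $f=v_i=0$ for all $i$, then
\begin{equation}\label{EqChaos}
X_T=\sum_{k=0}^\infty\sum_{\bi\in\N^k}\sqrt{\lambda_\bi}\,\cI_\bi(G_\bi),\qquad G_\bi(s):=S_{s_1}B_{i_1}S_{s_2}\cdots B_{i_k}S_{s_{k+1}}\chi_0 .
\end{equation}
The component of order $k$ has second moment at most $L^{4k+4}(T\sum_i\lambda_i)^k/k!$.
\end{enumerate}
\end{lemma}

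\subsection{The number of networks}

\begin{definition}
For a square-integrable $H$-valued random variable $Y$ and $n\in\N$, let
\begin{equation*}
e_n(Y):=\inf\Big\{\Big\|Y-\sum_{j=1}^nx_j\eta_j\Big\|_{L^2}:\ x_1,\dots,x_n\in H,\ \eta_1,\dots,\eta_n\in L^2(\Omega)\Big\}.
\end{equation*}
\end{definition}

By the Schmidt--Eckart--Young theorem, $e_n(Y)^2$ is the sum of all but the $n$ largest eigenvalues of $\E[Y\otimes Y]$.

\begin{remark}
Neural networks are dense in the function spaces of \cite[Section~3]{NS}. In these spaces, $e_n(X_T)$ is therefore the infimum of the errors in \eqref{EqAnsatz} with $n$ networks of unrestricted width. Conditioning on the weights shows that it is also a lower bound for random networks independent of $W$. If scalar random networks share their $N$ hidden neurons, as in \cite{NS}, then the error is at least $e_N(X_T)$, however many networks are used.
\end{remark}

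Given an orthonormal basis $(g_j)$ of $L^2([0,T])$, the Wick polynomials are the normalized products of Hermite polynomials in the variables $\int_0^Tg_j\,dW^{(i)}$. They are limited to algebraic rates by an obstruction in the second chaos, of the kind known for the L\'evy area \cite{Dick}. We verify this in Section~\ref{SecProofAux}.

\begin{proposition}\label{PropWick}
Let $X$ solve \eqref{EqHeat} with $h_1=\cos$ and $h_i=0$ for $i\ge2$. There is $c>0$ such that $\|X_T-\sum_{j=1}^nx_j\xi_j\|_{L^2}\ge cn^{-3/2}$ for every $n$, every basis $(g_j)$, all Wick polynomials $\xi_1,\dots,\xi_n$, and all $x_1,\dots,x_n\in H$.
\end{proposition}

\section{Optimal approximation rates at terminal time}\label{SecRates}

\subsection{A universal system of iterated integrals}
We first replace the Wick polynomials by a system that serves all equations in the class at once. It is constructed in Section~\ref{SecProofUpper}.

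\begin{theorem}[Approximation rates]\label{ThmUpper}
There is an orthonormal sequence $(\eta_j)_{j\in\N}$ in $L^2(\Omega)$, depending only on $L$, $T$, and $(\lambda_i)$, and a constant $C\ge 1$, depending only on $L$ and $T$, with the following properties. Each $\eta_j$ equals $\cI_\bi(g)$ for some word $\bi$ and some piecewise polynomial $g$. With $\Pi_nY:=\sum_{j\le n}\E[Y\eta_j]\eta_j$, we have
\begin{equation}\label{EqUpper}
\|X_T-\Pi_nX_T\|_{L^2}^2\le n^{1-1/p}\exp\bigg(\Big(\frac{C}{p^2}\Big(1+\sum_{i=1}^\infty\lambda_i^p\Big)\Big)^{1/p}\bigg)
\end{equation}
for every $H$, every $X_T\in\cC_L(H)$, every $p\in(0,1)$, and every $n\in\N$.
\end{theorem}

The width of the networks is controlled as in \cite{NS}, where the space $\mathcal B$ below is given by a weighted Sobolev norm of the Fourier transform (see \cite[Assumption~4.7]{NS}).

\begin{corollary}\label{CorNN}
Let $\mathcal B$ be a separable Hilbert space continuously embedded in $H$. Suppose that for every $N$, each $x\in\mathcal B$ lies within $H$-distance $\|x\|_{\mathcal B}/\sqrt N$ of a network with $N$ neurons. If $X_T\in\cC_L(H)\cap L^2(\Omega;\mathcal B)$, then there are networks $\varphi_1,\dots,\varphi_n$ with $N$ neurons each such that
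\begin{equation*}
\Big\|X_T-\sum_{j=1}^n\varphi_j\eta_j\Big\|_{L^2}^2\le\|X_T-\Pi_nX_T\|_{L^2}^2+\frac{\E[\|X_T\|_{\mathcal B}^2]}{N}.
\end{equation*}
If moreover $\sum_i\lambda_i^p<\infty$ for all $p>0$, then $\varepsilon^{-2-o(1)}$ neurons in total give accuracy $\varepsilon$.
\end{corollary}

\subsection{Matching lower bounds}
We begin with rapidly decaying noise.

\begin{assumption}\label{AssNoise}
For some $\kappa\in[0,\infty)$ we have $\#\{i:\lambda_i\ge e^{-b}\}=b^{\kappa+o(1)}$ as $b\to\infty$.
\end{assumption}

This holds with $\kappa=0$ for finitely many Brownian motions, and with $\kappa>0$ for $\lambda_i=\exp(-i^{1/\kappa})$. Our main result is proved in Sections~\ref{SecProofMatrix} and~\ref{SecProofSharp}.

\begin{theorem}[Optimal number of networks]\label{ThmSharp}
Let Assumption~\ref{AssNoise} hold.
\begin{enumerate}
\item For every $L\ge1$, uniformly in $H$ and $X_T\in\cC_L(H)$,
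\begin{equation*}
e_n(X_T)\le\|X_T-\Pi_nX_T\|_{L^2}\le n^{-(1-o(1))\frac{\psi(n)}{4+2\kappa}},\qquad n\to\infty.
\end{equation*}
\item There are smooth functions $h_i$ with $\sum_i|h_i|\le1$, not depending on $n$, such that the solution of \eqref{EqHeat} satisfies
\begin{equation*}
e_n(X_T)\ge n^{-(1+o(1))\frac{\psi(n)}{4+2\kappa}},\qquad n\to\infty.
\end{equation*}
\end{enumerate}
\end{theorem}

Solving for $n$ gives \eqref{EqCount}, with $4+2\kappa$ in place of $4$. Informally, the rate arises as follows. The $k$-th chaos has size $k^{-k/2+o(k)}$. Without changing this size, each of its $k$ time increments can be resolved on about $\log k$ scales, with about $\log k$ Taylor coefficients per scale and $(\log k)^\kappa$ choices of a Brownian motion. This gives about $(\log k)^{(2+\kappa)k}$ directions. Part (ii) says that they are essentially independent, although the noise operators in \eqref{EqHeat} commute.

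For algebraically decaying noise, \eqref{EqUpper} is sharp as well, including the order of the correction to the power law. The argument is in Section~\ref{SecProofPoly}.

\begin{theorem}[Algebraically decaying noise]\label{ThmPoly}
Let $\lambda_i=i^{-\varrho}$ with $\varrho>1$, let $L\ge1$, and let $\dim H=\infty$. There are $c,C>0$ and $X^*_T\in\cC_1(H)$ such that, for all large $n$,
\begin{equation*}
n^{1-\varrho}e^{c(\log n)^{\varrho/(\varrho+1)}}\le e_n(X_T^*)^2\le\sup_{X_T\in\cC_L(H)}\|X_T-\Pi_nX_T\|_{L^2}^2\le n^{1-\varrho}e^{C(\log n)^{\varrho/(\varrho+1)}}.
\end{equation*}
\end{theorem}

The term $(\sum_{i>I}\lambda_i)^{1/2}$ in \cite[Theorem~4.8]{NS} can thus be reached with $I^{1+o(1)}$ networks in total, but in general not with $O(I)$ networks.

\begin{remark}\label{RemNecessary}
Let $H=L^2(\R/T\mathbb Z)$ and $dX_t=\partial_uX_t\,dt+v\,dW^{(1)}_t$ with $X_0=0$. Then $X_T=\int_0^Tv(\cdot+T-t)\,dW^{(1)}_t$, and the eigenvalues of its covariance are proportional to the squared moduli of the Fourier coefficients of $v$. Hence $e_n(X_T)$ can tend to zero arbitrarily slowly. The same $X_T$ arises from $A=0$ and a noise coefficient that is continuous in time. So there is no rate for general $C_0$-semigroups, nor for general time-dependent coefficients.
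\end{remark}

\section{Supervised learning}\label{SecLearn}

As in the supervised algorithm of \cite[Section~5]{NS}, suppose now that the equation is known only through samples. We observe $M$ independent copies $(W^m,X_T^m)$, $m=1,\dots,M$, of the pair $(W,X_T)$.

\begin{definition}
A \emph{learning rule} is a measurable map that assigns to the data a square-integrable $H$-valued functional $\widehat X$ of $W$. Its error $\|X_T-\widehat X\|_{L^2}$ is computed with the data held fixed. The \emph{minimax error} $\mathcal E_M$ is the infimum of all $\varepsilon$ for which some rule has, for every $X_T\in\cC_L(H)$, error at most $\varepsilon$ with probability at least $3/4$.
\end{definition}

The next result, proved in Section~\ref{SecProofLearn}, shows that the number of samples obeys the same law as the number of networks.

\begin{theorem}[Optimal number of samples]\label{ThmLearn}
Let Assumption~\ref{AssNoise} hold, let $\dim H=\infty$, and let $L\ge L_0$ with $L_0$ from Example~\ref{ExHeat}. Then
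\begin{equation*}
\mathcal E_M=M^{-(1+o(1))\frac{\psi(M)}{4+2\kappa}},\qquad M\to\infty.
\end{equation*}
The upper bound is attained by least squares regression on a deterministic finite subset of $(\eta_j)$.
\end{theorem}

\begin{remark}
The lower bound applies to all learning rules, including those whose output is not of the form \eqref{EqAnsatz}. On the other hand, our results count networks and exact samples. They do not bound the cost of evaluating the $\eta_j$ from discrete observations of $W$, where the usual barriers for iterated integrals remain \cite{Dick}. We also do not claim that the number of neurons in Corollary~\ref{CorNN} is optimal.
\end{remark}

\section{Proofs}\label{SecProofs}

\subsection{Proof of auxiliary results in Section~\ref{SecSPDE}}\label{SecProofAux}

\begin{proof}[Proof of Lemma~\ref{LemChaos}]
For (i), put $\bar A(x,c):=(Ax+cf,0)$ and $\bar B_i(x,c):=(B_ix+cv_i,0)$. Then
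\begin{equation*}
\bar S_t(x,c)=\Big(S_tx+c\int_0^tS_sf\,ds,\ c\Big),\qquad\bar A\bar S_t(x,c)=(AS_tx+cS_tf,\ 0),
\end{equation*}
and the bounds follow. For (ii), insert the mild formulation $k$ times into itself. By It\^o's isometry and $|\Sigma_k|=T^k/k!$, the remainder has second moment at most $(L^4T\sum_i\lambda_i)^k\sup_t\|X_t\|_{L^2}^2/k!$, which tends to zero. The last claim follows from $\|G_\bi(s)\|\le L^{2k+2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropWick}]
In \eqref{EqChaos} we have $G_{(1,1)}(s)(u)=\frac12e^{-s_2}(1+e^{-4s_1}\cos2u)$. Choose a bounded functional $\Lambda$ on $H$ with $\Lambda(1)=2/\lambda_1$ and $\Lambda(\cos(2\,\cdot))=0$. Identify the second chaos of $W^{(1)}$ with symmetric kernels on $[0,T]^2$, integrated over $t_1>t_2$. The component of $\Lambda(X_T)$ in this chaos has the kernel $e^{-|t_1-t_2|}$. A Wick polynomial is either orthogonal to this chaos or has a kernel of rank at most two.

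The integral operator with kernel $e^{-|t_1-t_2|}$ is $2(1-\partial_t^2)^{-1}$ with Robin boundary conditions. By comparison with Dirichlet conditions, its $j$-th eigenvalue is at least $2/(1+(\pi j/T)^2)$. Its squared Hilbert--Schmidt distance to the operators of rank at most $2n$ is therefore at least a constant times $\sum_{j>2n}j^{-4}$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmUpper} and Corollary~\ref{CorNN}}\label{SecProofUpper}

\begin{proof}[Proof of Theorem~\ref{ThmUpper}]
By Lemma~\ref{LemChaos}~(i), we may assume $f=v_i=0$ after enlarging $L$.

\emph{Step 1: Expansion of the semigroup.} For $m\ge1$ and $t\in(0,T]$ we have
\begin{equation*}
\|A^mS_t\|\le\|AS_{t/m}\|^m\le(Lm/t)^m\le m!\,(eL/t)^m.
\end{equation*}
Let $q:=1+1/(2eL)$ and $\theta_l:=Tq^{-l}$. Taylor's formula at $\theta_l$ gives, for $l\ge1$ and $s\in(\theta_l,\theta_{l-1}]$,
\begin{equation}\label{EqTaylor}
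S_s=\sum_{m=0}^\infty\Big(\frac{s-\theta_l}{\theta_{l-1}-\theta_l}\Big)^mR_{l,m},\qquad R_{l,m}:=\frac{(\theta_{l-1}-\theta_l)^m}{m!}A^mS_{\theta_l},\qquad\|R_{l,m}\|\le L2^{-m}.
\end{equation}

\emph{Step 2: Definition of the system.} The cells $\Sigma_\bl:=\{s\in\Sigma_k:\theta_{l_j}<s_j\le\theta_{l_j-1}\text{ for }j\le k+1\}$, $\bl\in\N^{k+1}$, partition $\Sigma_k$. For $\gamma=(k,\bi,\bl,\bfm)$ with $\bi\in\N^k$ and $\bfm\in\N_0^{k+1}$, put $|\bfm|:=\sum_jm_j$ and
\begin{equation*}
\zeta_\gamma:=\cI_\bi\Big(\one_{\Sigma_\bl}\prod_{j=1}^{k+1}\Big(\frac{s_j-\theta_{l_j}}{\theta_{l_j-1}-\theta_{l_j}}\Big)^{m_j}\Big),\qquad w_\gamma:=(2L^4)^{k+1}\lambda_\bi\,|\Sigma_\bl|\,2^{-|\bfm|}.
\end{equation*}
Inserting \eqref{EqTaylor} into \eqref{EqChaos} attaches to $\zeta_\gamma$ a coefficient $x_\gamma\in H$ with $\|x_\gamma\|\le\sqrt{\lambda_\bi}L^{2k+2}2^{-|\bfm|}$. Different words and different cells give orthogonal terms, and $\sum_\bfm2^{-|\bfm|}=2^{k+1}$. Hence, for every finite index set $\Gamma$,
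\begin{equation}\label{EqTail}
\Big\|X_T-\sum_{\gamma\in\Gamma}x_\gamma\zeta_\gamma\Big\|_{L^2}^2\le\sum_{k,\bi,\bl}\lambda_\bi|\Sigma_\bl|L^{4k+4}\Big(\sum_{\bfm:\,\gamma\notin\Gamma}2^{-|\bfm|}\Big)^2\le\sum_{\gamma\notin\Gamma}w_\gamma .
\end{equation}
The weights $w_\gamma$ are summable. List the $\zeta_\gamma$ with $w_\gamma>0$ by decreasing weight and apply the Gram--Schmidt procedure, discarding dependent elements. This defines $(\eta_j)$. Different words are never mixed, because they are orthogonal. By \eqref{EqTail}, the left-hand side of \eqref{EqUpper} is at most the sum of all but the $n$ largest weights. Each remaining weight is at most $n^{-1/p}\|w\|_{\ell^p}$, so this sum is at most
\begin{equation}\label{EqStechkin}
(n^{-1/p}\|w\|_{\ell^p})^{1-p}\,\|w\|_{\ell^p}^p=n^{1-1/p}\|w\|_{\ell^p}.
\end{equation}

\emph{Step 3: Summability.} Fix $k$ and put $z_l:=(k+1)\theta_l/T$. Suppose that $\Sigma_\bl\ne\emptyset$. Since $s_1+\dots+s_{k+1}=T$, we have $\sum_jz_{l_j}\le k+1$, and some index $j^*$ satisfies $z_{l_{j^*}}\ge1/q\ge1/2$. Using $(s_j)_{j\ne j^*}$ as coordinates on $\Sigma_k$, we obtain
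\begin{equation*}
|\Sigma_\bl|\le\prod_{j\ne j^*}\theta_{l_j}\le2\Big(\frac T{k+1}\Big)^k\prod_{j=1}^{k+1}z_{l_j}\le\frac{2T^ke^{k+1}}{(k+1)!}\prod_{j=1}^{k+1}z_{l_j}e^{-z_{l_j}} .
\end{equation*}
Since $ze^{-z}\le\min(z,1/z)$, we have $\sum_l(z_le^{-z_l})^p\le2/(1-q^{-p})$. Moreover, $\sum_m2^{-pm}=1/(1-2^{-p})$. Both quantities are $O(1/p)$, uniformly in $k$. Put $y:=(Cp^{-2}(1+\sum_i\lambda_i^p))^{1/p}$ with $C=C(L,T)$ large enough. Then
\begin{equation*}
\sum_\gamma w_\gamma^p\le\sum_{k=0}^\infty2^{-(k+1)}\Big(\frac{y^{k+1}}{(k+1)!}\Big)^p\le e^{py}.
\end{equation*}
Together with \eqref{EqStechkin}, this gives \eqref{EqUpper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorNN}]
Let $x_j:=\E[X_T\eta_j]\in\mathcal B$, and choose $\varphi_j$ with $\|x_j-\varphi_j\|_H^2\le\|x_j\|_{\mathcal B}^2/N$. By orthonormality, the squared error equals $\|X_T-\Pi_nX_T\|_{L^2}^2+\sum_{j\le n}\|x_j-\varphi_j\|_H^2$. Bessel's inequality gives $\sum_j\|x_j\|_{\mathcal B}^2\le\E[\|X_T\|_{\mathcal B}^2]$. For the last claim, take $N$ of order $\varepsilon^{-2}$ and, by \eqref{EqUpper}, $n=\varepsilon^{-o(1)}$.
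\end{proof}

\subsection{Auxiliary results for Theorem~\ref{ThmSharp}}\label{SecProofMatrix}

The functions $h_i$ will consist of groups of $k$ narrow bumps. After a Laplace transform in time, the $k$-th chaos kernel becomes a sum over the orders in which these bumps can be visited. We use the distances between the bumps to read off the Laplace variables, and then show that the sum over all orders does not destroy this information.

\subsubsection{Interpolation by exponential sums}

\begin{lemma}\label{LemFilter}
Let $b\in\N$ and $D:=2000^b$. There are sets $U\subset[1,D]$ and $V\subset[1/D,D]$ with $|U|=b^2$ and $|V|\le D$, and signed measures $(\tau_\nu)_{\nu\in U}$ on $V$ of total variation at most $D$, such that
\begin{equation*}
|\widehat\tau_\nu(\mu)-\one\{\nu=\mu\}|\le2^{-b}\qquad\text{for all }\nu,\mu\in U.
\end{equation*}
\end{lemma}

\begin{proof}
For $1\le i\le b$ let $z_i:=(b+i)/(6b)\in(1/6,1/3]$ and
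\begin{equation*}
P_i(z):=\Big(\frac{z(1-z)}{z_i(1-z_i)}\Big)^b\prod_{i'\ne i}\frac{z-z_{i'}}{z_i-z_{i'}} .
\end{equation*}
We have $z_i(1-z_i)\ge1/8$ and
\begin{equation*}
\prod_{i'\ne i}|z_i-z_{i'}|=\frac{(i-1)!\,(b-i)!}{(6b)^{b-1}}\ge\frac{(b-1)!}{(12b)^{b-1}}\ge(12e)^{1-b}.
\end{equation*}
The $\ell^1$-norm of the coefficients of a polynomial is submultiplicative. It is thus at most $(16e)^{b-1}\le44^b$ for the Lagrange factor and at most $704^b$ for $P_i$. Moreover, $|P_i(z)|\le(352\,z(1-z))^b$ on $[0,1]$.

Let $U$ consist of the numbers $\nu_{i,j}:=2000^j\log(1/z_i)$ with $1\le i\le b$ and $0\le j<b$, and note that $\log(1/z_i)\in[1,2]$. Define $\tau_{\nu_{i,j}}$ by $\widehat\tau_{\nu_{i,j}}(x)=P_i(\exp(-2000^{-j}x))$. These measures are supported in $V:=\{2000^{-j}m:m\in\N,\ b\le m<3b,\ 0\le j<b\}$. At $x=\nu_{i',j}$ the value is $\one\{i=i'\}$. At $x=\nu_{i',j'}$ with $j'\ne j$, the argument $z$ of $P_i$ satisfies $z(1-z)\le10^{-3}$, so the modulus of the value is at most $0.352^b$.
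\end{proof}

The bounds on support and total variation imply
\begin{equation}\label{EqFilterBounds}
|\widehat\tau_\nu(x)|\le De^{-x/D}\quad\text{and}\quad|\widehat\tau_\nu'(x)|\le D^2\qquad\text{for }x\ge0 .
\end{equation}

\subsubsection{A well-conditioned matrix}
Let Assumption~\ref{AssNoise} hold. For a large integer $\ell$, set
\begin{gather*}
r:=\lfloor\log\log\ell\rfloor,\qquad k:=r\ell,\qquad b:=\lfloor r^{-3}\log\ell\rfloor,\qquad I:=\#\{i:\lambda_i\ge e^{-b}\},\\
D:=2000^b,\qquad\Theta:=D^{3r},\qquad\delta:=\Theta^{-r-1},\qquad R:=4\log k .
\end{gather*}
As $\ell\to\infty$, we have
\begin{equation}\label{EqParameters}
r\to\infty,\qquad b=(\log k)^{1+o(1)},\qquad b^2I+r!=o(D),\qquad D^r\le\Theta\le1/\delta=k^{o(1)} .
\end{equation}
We call $0,1,\dots,k$ \emph{sites}, and say that \emph{gap} $a$ lies between the sites $a-1$ and $a$. The sites $1,\dots,k$ are grouped into $\ell$ consecutive \emph{clusters} of size $r$. Let $m(a)\in\{1,\dots,r\}$ be the position of $a$ in its cluster. Gap $a$ is \emph{long} if $m(a)=1$, and \emph{short} otherwise.

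Take $U$ and $\tau_\nu$ from Lemma~\ref{LemFilter}. Let $\cA$ be the set of pairs $(\bi,\boldsymbol\nu)\in\{1,\dots,I\}^k\times[1,\infty)^k$ such that
\begin{equation*}
i_a=1\ \text{ if }m(a)\ge r-1,\qquad\nu_a=1\ \text{ if }m(a)=1,\qquad\nu_a\in\Theta^{m(a)}U\ \text{ if }m(a)\ge2 .
\end{equation*}
This set is a product over the clusters, with factors of size $I^{r-2}b^{2(r-1)}\le D^r$. Hence
\begin{equation}\label{EqSizeA}
\log|\cA|=(2+\kappa+o(1))\,k\log\log k .
\end{equation}

Let $\alpha=(\bi,\boldsymbol\nu)\in\cA$. If gap $a$ is long, let $\tau_{\alpha,a}$ be $e^R$ times the Dirac mass at $R$. If it is short and $m=m(a)$, let $\tau_{\alpha,a}$ be the image of $\tau_{\Theta^{-m}\nu_a}$ under multiplication by $\Theta^{-m}$. In these two cases,
\begin{equation*}
\widehat\tau_{\alpha,a}(x)=e^{-R(x-1)}\qquad\text{and}\qquad\widehat\tau_{\alpha,a}(x)=\widehat\tau_{\Theta^{-m}\nu_a}(\Theta^{-m}x),
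\end{equation*}
respectively. The products $\tau_\alpha:=\bigotimes_{a=1}^k\tau_{\alpha,a}$ are supported in a common set $\mathcal D\subset[4\delta,R]^k$ with $|\mathcal D|\le D^k$. Their total variation is at most $e^{R\ell}D^k=k^{o(k)}$, because $\ell=k/r=o(k)$.

Fix a smooth even function $\phi:\R\to[0,1]$ with support in $[-1,1]$ and integral one. Then $1\le\widehat\phi(x)\le e^{|x|}$. For $\mathbf d\in\mathcal D$ and $z\in[-1,1]^{k+1}$, put $y_a:=d_1+\dots+d_a+\delta z_a$ for $0\le a\le k$, so that $y_0<\dots<y_k$. For $\alpha=(\bi,\boldsymbol\nu)$ and $\beta=(\bj,\boldsymbol\mu)$ in $\cA$, define
\begin{equation}\label{EqDefG}
\sG_{\alpha,\beta}:=\sum_\pi\iint\prod_{a=1}^k\Big(\one\{i_{\pi(a)}=j_a\}\,e^{-\mu_a|y_{\pi(a)}-y_{\pi(a-1)}|}\Big)\prod_{a=0}^k\phi(z_a)\,dz\,\tau_\alpha(d\mathbf d).
\end{equation}
Here $\pi$ runs through the permutations of $\{1,\dots,k\}$, and $\pi(0):=0$.

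\begin{lemma}\label{LemMatrix}
For all large $\ell$, the matrix $\sG$ is invertible and $\|\sG^{-1}\|\le2$.
\end{lemma}

\begin{proof}
We view $\pi$ as a path whose $a$-th \emph{step} goes from $\pi(a-1)$ to $\pi(a)$ and has rate $\mu_a\ge1$. The \emph{load} $x_a$ of gap $a$ is the sum of the rates of the steps that cross it. Then $x_1=1$, and we put $x_{k+1}:=0$. The total exponent in \eqref{EqDefG} is $-\sum_ax_a(d_a+\delta z_a-\delta z_{a-1})$. Therefore
\begin{equation}\label{EqGLoads}
\sG_{\alpha,\beta}=\widehat\phi(\delta)\sum_\pi\prod_{a=1}^k\one\{i_{\pi(a)}=j_a\}\,\widehat\tau_{\alpha,a}(x_a)\,\widehat\phi\big(\delta(x_a-x_{a+1})\big).
\end{equation}

\emph{Step 1: Factorization.} As in a cluster expansion, we split the path into irreducible pieces. Call $c\in\{1,\dots,\ell-1\}$ a \emph{cut} of $\pi$ if $\pi$ maps $\{1,\dots,cr\}$ onto itself. In that case, gap $cr+1$ is crossed only by step $cr+1$ and has load $1$. The cuts divide the clusters into intervals $Q$, which we call \emph{runs}.

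The path enters a run from the left by a step of rate $1$ and visits all its sites. Unless the run is the last one, the path then leaves it to the right by a step of rate $1$. So the factors in \eqref{EqGLoads} indexed by the sites of $Q$ depend only on the restrictions of $\alpha$, $\beta$, and $\pi$ to these sites. Summing their product over all cut-free permutations of these sites defines a matrix $\sG_Q$ with at most $D^{r|Q|}$ rows, and
\begin{equation}\label{EqFactor}
\sG=\widehat\phi(\delta)\sum_{\mathcal P}\bigotimes_{Q\in\mathcal P}\sG_Q ,
\end{equation}
where $\mathcal P$ runs through the partitions of $\{1,\dots,\ell\}$ into intervals.

\emph{Step 2: A single cluster.} Let $|Q|=1$, and number its sites and steps by $1,\dots,r$. The long gap contributes the factor $1$. All loads are at most $(r+1)D\Theta^r$, so the product of the factors $\widehat\phi$ lies in $[1,1+D^2/\Theta]$ for large $\ell$. Omitting these factors changes the term of each $\pi$ by at most $D^{r+1}/\Theta$. After omitting them, we distinguish three cases.

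If $\pi$ is the identity, then $x_m=\mu_m$ for all $m$. This gives the matrix $\id\otimes\mathsf F^{\otimes(r-1)}$, where $\id$ acts on the labels and $\mathsf F:=(\widehat\tau_\nu(\mu))_{\nu,\mu\in U}$.

If $\pi$ only exchanges $r-1$ and $r$, then the indicators are the same as before, since the last two labels equal $1$. Among $x_1,\dots,x_r$ only $x_r$ changes, and it increases by at most $\mu_{r-1}+1\le2D\Theta^{r-1}$. By \eqref{EqFilterBounds}, we get the same matrix up to an entrywise error $2D^{r+1}/\Theta$.

For every other $\pi$, some step $m'$ crosses a short gap $m<m'$. Indeed, otherwise $\min(\pi(m'-1),\pi(m'))\ge m'-1$ for $2\le m'\le r$. This forces $\{\pi(r-1),\pi(r)\}=\{r-1,r\}$ and then, by downward induction, $\pi(m)=m$ for $m\le r-2$. The gap in question has load at least $\Theta^{m+1}$. By \eqref{EqFilterBounds}, the term of $\pi$ has modulus at most $D^{r-1}e^{-\Theta/D}\le D^r/\Theta$.

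The norm of a square matrix is at most its number of rows times the largest modulus of its entries. Hence
\begin{equation*}
\|\sG_Q-2\id\otimes\mathsf F^{\otimes(r-1)}\|\le3\,r!\,D^{2r+1}/\Theta\to0 .
\end{equation*}
By Lemma~\ref{LemFilter}, also $\|\mathsf F^{\otimes(r-1)}-\id\|\le(1+b^22^{-b})^r-1\to0$. Thus, for large $\ell$,
\begin{equation}\label{EqSingle}
\|\sG_Q^{-1}\|\le1\qquad\text{if }|Q|=1 .
\end{equation}

\emph{Step 3: Longer runs.} Let $|Q|=q\ge2$, and let $\pi$ be a cut-free permutation of the sites of $Q$. Let $c_1,\dots,c_{qr}\in\{1,\dots,q\}$ be the clusters of the successively visited sites, and put $c_0:=1$. Then $t:=\sum_a|c_a-c_{a-1}|$ counts the crossings of the $q-1$ interior long gaps by the steps that end in $Q$. For each of these gaps, some site to its right is visited before some site to its left. Hence $t\ge2(q-1)$. There are at most $2^t\binom{t+qr-1}{t}\le4^t2^{qr}$ sequences $(c_a)$ with a given $t$, and each comes from at most $(r!)^q$ permutations.

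The product of the factors $\widehat\phi$ is at most $e^\delta\prod_ae^{2\delta x_a}$, where $a$ runs through the sites of $Q$. A short gap satisfies $|\widehat\tau_{\alpha,a}(x_a)|e^{2\delta x_a}\le D$, because its measure is supported in $[4\delta,\infty)$. The first gap contributes $e^{2\delta}$. The loads of the interior long gaps sum to at least $t$, so these gaps contribute at most
\begin{equation*}
e^{R(q-1)-(R-1)t}\le e^{-(R/2-1)t}=(e/k^2)^t .
\end{equation*}
By \eqref{EqParameters}, we conclude for large $\ell$, uniformly in $q\ge2$, that
\begin{equation}\label{EqLong}
\|\sG_Q\|\le2\,\big(2^r\,r!\,D^{2r}\big)^q\sum_{t\ge2(q-1)}(4e/k^2)^t\le k^{-2(q-1)} .
\end{equation}

\emph{Step 4: Conclusion.} Let $\sG_0$ be the term in the sum \eqref{EqFactor} for the partition into singletons. By \eqref{EqSingle}, $\|\sG_0^{-1}\|\le1$. Multiplying any other term by $\sG_0^{-1}$ cancels its singleton factors. So \eqref{EqSingle} and \eqref{EqLong} bound the norm of this product by $k^{-2j}$, where $j$ is the number of elements of $\{1,\dots,\ell-1\}$ that are not cuts. Consequently,
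\begin{equation*}
\big\|\widehat\phi(\delta)^{-1}\sG_0^{-1}\sG-\id\big\|\le(1+k^{-2})^{\ell-1}-1\le1/2 .
\end{equation*}
Since $\widehat\phi(\delta)\ge1$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmSharp}}\label{SecProofSharp}

\begin{proof}[Proof of Theorem~\ref{ThmSharp}~(i)]
Fix $\vartheta>0$. By Assumption~\ref{AssNoise},
\begin{equation*}
\sum_i\lambda_i^p=\int_\R pe^{-pb}\,\#\{i:\lambda_i\ge e^{-b}\}\,db=O(p^{-\kappa-\vartheta}),\qquad p\to0 .
\end{equation*}
Choose $1/p:=\psi(n)/(2+\kappa+2\vartheta)$, so that $p^{-1}\log(1/p)\sim\log\log n/(2+\kappa+2\vartheta)$. The argument of the exponential in \eqref{EqUpper} is then at most $(\log n)^{(2+\kappa+\vartheta)/(2+\kappa+2\vartheta)+o(1)}=o(\log n)$. Thus the squared error is at most $n^{2-1/p}$ for large $n$. Since $\vartheta$ was arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmSharp}~(ii)]
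We use the notation of Section~\ref{SecProofMatrix} and put $\sigma:=\sqrt k\log k$.

\emph{Step 1: The functions $h_i$.} A \emph{configuration} of level $\ell$ is a triple $\mathfrak c=(\bi,\mathbf d,\epsilon)\in\{1,\dots,I\}^k\times\mathcal D\times\{-1,1\}^k$. There are $k^{o(k)}$ of them. List all configurations of the levels $\ell_0,\ell_0+1,\dots$, where $\ell_0$ is large. Assign to them consecutive intervals in $[0,\infty)$, each of length $4k^2$ for the respective $k$. On the interval of $\mathfrak c$, whose midpoint we call $u_{\mathfrak c}$, define
\begin{equation*}
h_i(u):=\sum_{a:\,i_a=i}\epsilon_a\,\phi\Big(\frac{\sigma(u-u_{\mathfrak c})-(d_1+\dots+d_a)}{\delta}\Big).
\end{equation*}
Put $h_i:=0$ on $(-\infty,0)$. The bumps have disjoint supports and lie in the interiors of their intervals. So the $h_i$ are smooth and $\sum_i|h_i|\le1$. All midpoints of level $\ell$ satisfy $u_{\mathfrak c}\le k^{o(k)}$.

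\emph{Step 2: Test functionals and test variables.} For $\alpha=(\bi,\boldsymbol\nu)\in\cA$ and $x\in H$, let
\begin{equation*}
\Lambda_\alpha(x):=2^{-k}\sum_{\epsilon\in\{-1,1\}^k}\epsilon_1\cdots\epsilon_k\iint x\big(u_{(\bi,\mathbf d,\epsilon)}+\delta z_0/\sigma\big)\,\phi(z_0)\,dz_0\,\tau_\alpha(d\mathbf d).
\end{equation*}
By the Cauchy--Schwarz inequality, the integral in $z_0$ has modulus at most $(\sigma/\delta)^{1/2}(2+u_{(\bi,\mathbf d,\epsilon)})\|x\|_H$. Hence $\|\Lambda_\alpha\|\le k^{o(k)}$. For $\beta=(\bj,\boldsymbol\mu)\in\cA$, let
\begin{equation*}
Y_\beta:=\lambda_\bj^{-1/2}\,\cI_\bj(g_\beta),\qquad g_\beta(s):=\prod_{a=1}^k2\sigma\mu_a\,e^{-\sigma^2\mu_a^2s_a}.
\end{equation*}
Then $\|Y_\beta\|_{L^2}^2\le(2e^b)^k=k^{o(k)}$.

\emph{Step 3: The tested solution.} We compute the matrix $\mathsf M_{\alpha,\beta}:=\Lambda_\alpha(\E[X_TY_\beta])$. By \eqref{EqChaos} and $S_t1=1$,
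\begin{equation*}
\E[X_TY_\beta](u_0)=\int_{\Sigma_k}g_\beta(s)\int_{\R^k}\prod_{a=1}^kp_{s_a}(u_a-u_{a-1})\,h_{j_a}(u_a)\,du\,ds .
\end{equation*}
The inner integral is bounded by $1$. Replacing $\Sigma_k$ by $(0,\infty)^k$ therefore changes the value by at most $e^{-\sigma^2T/2}\prod_a4/(\sigma\mu_a)\le e^{-\sigma^2T/2}$. Since $\int_0^\infty2\mu e^{-\mu^2s}p_s(y)\,ds=e^{-\mu|y|}$ for $\mu>0$, the new value is
\begin{equation}\label{EqResolvent}
\int_{\R^k}\prod_{a=1}^ke^{-\sigma\mu_a|u_a-u_{a-1}|}\,h_{j_a}(u_a)\,du .
\end{equation}

Let $|u_0-u_{\mathfrak c}|\le1$ for some $\mathfrak c=(\bi,\mathbf d,\epsilon)$ of level $\ell$. If some $u_a$ lies outside the interval of $\mathfrak c$, then $\sum_a|u_a-u_{a-1}|\ge k^2$. This region contributes at most $e^{-\sigma k^2/2}\prod_a4/(\sigma\mu_a)\le e^{-k^2}$ to \eqref{EqResolvent}.

On the remaining region, expand each $h_{j_a}$ into its bumps. This gives a sum over the maps $\pi:\{1,\dots,k\}\to\{1,\dots,k\}$ with $i_{\pi(a)}=j_a$ for all $a$. By translation invariance, the term of $\pi$, as a function of $u_0-u_{\mathfrak c}$, depends on $\epsilon$ only through the sign $\prod_a\epsilon_{\pi(a)}$. Averaging against $\epsilon_1\cdots\epsilon_k$ retains the maps that take every value an odd number of times, that is, the permutations. The substitution $u_a=u_{\mathfrak c}+y_{\pi(a)}/\sigma$ now leads to \eqref{EqDefG}, with the Jacobian $(\delta/\sigma)^k$. Thus
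\begin{equation*}
\big\|\mathsf M-(\delta/\sigma)^k\,\sG\big\|\le k^{o(k)}\big(e^{-Tk(\log k)^2/2}+e^{-k^2}\big).
\end{equation*}
The right-hand side is negligible compared with $(\delta/\sigma)^k=k^{-k/2-o(k)}$. By Lemma~\ref{LemMatrix}, all singular values of $\mathsf M$ are at least $\frac14(\delta/\sigma)^k$ for large $\ell$.

\emph{Step 4: Conclusion.} Let $\widetilde X=\sum_{j\le n}x_j\widetilde\eta_j$ with $n<|\cA|$ and arbitrary $x_j\in H$, $\widetilde\eta_j\in L^2(\Omega)$. The matrix $\widetilde{\mathsf M}_{\alpha,\beta}:=\Lambda_\alpha(\E[\widetilde XY_\beta])$ has rank at most $n$, so it is singular. Therefore
\begin{equation*}
\tfrac14(\delta/\sigma)^k\le\|\mathsf M-\widetilde{\mathsf M}\|\le|\cA|\,\max_\alpha\|\Lambda_\alpha\|\,\max_\beta\|Y_\beta\|_{L^2}\,\|X_T-\widetilde X\|_{L^2}.
\end{equation*}
It follows that $e_n(X_T)\ge k^{-k/2-o(k)}$ whenever $n<|\cA|$.

Given a large $n$, take the least $\ell\ge\ell_0$ with $|\cA|>n$. The ratio of consecutive values of $k$ tends to $1$, so \eqref{EqSizeA} gives $\log n\sim(2+\kappa)k\log\log k$. Hence $\psi(n)\sim\log k/\log\log k$ and
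\begin{equation*}
\frac k2\log k\sim\frac{\psi(n)\log n}{4+2\kappa},
\end{equation*}
which is the asserted bound.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmPoly}}\label{SecProofPoly}

\begin{proof}
For the upper bound, let $\vartheta:=(\log n)^{-1/(\varrho+1)}$ and $p:=(1+\vartheta)/\varrho$. Then $\sum_i\lambda_i^p\le1+1/\vartheta$ and $\varrho(1-\vartheta)\le1/p\le\varrho$. So \eqref{EqUpper} is at most $n^{1-\varrho}\exp(\varrho\vartheta\log n+O(\vartheta^{-\varrho}))$, as claimed.

For the lower bound we use the weighted It\^o signature. Index an orthonormal basis $(\mathsf e_\bi)$ of $H$ by all finite words. Let $A=0$, $f=v_i=0$, $\chi_0=\mathsf e_\emptyset$, and $B_i\mathsf e_\bi:=\mathsf e_{(i,\bi)}$. By \eqref{EqChaos}, the solution is $X^*_T=\sum_\bi\sqrt{\lambda_\bi}\,\cI_\bi(1)\,\mathsf e_\bi$. Thus $\E[X^*_T\otimes X^*_T]$ has the eigenvalues $\lambda_\bi T^k/k!$, where $k\ge0$ and $\bi\in\N^k$.

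For $x>0$, the number of $\bi\in\N^k$ with $i_1\cdots i_k\le e^{x+1}$ is at least
\begin{equation*}
\big|\{y\in[1,\infty)^k:y_1\cdots y_k\le e^{x+1}\}\big|=\int_0^{x+1}\frac{e^vv^{k-1}}{(k-1)!}\,dv\ge e^x(x/k)^{k-1}.
\end{equation*}
Let $k:=\lfloor(T(\log n)^\varrho/9)^{1/(\varrho+1)}\rfloor$, and define $x$ by $e^x(x/k)^{k-1}=2n$. Then $x\sim\log n$, and at least $2n$ eigenvalues are at least $e^{-\varrho(x+1)}(T/k)^k$. Hence
\begin{equation*}
e_n(X^*_T)^2\ge n\,e^{-\varrho(x+1)}\Big(\frac Tk\Big)^k=n^{1-\varrho}\Big(\frac{k}{2ex}\Big)^\varrho\Big(\frac{Tx^\varrho}{k^{\varrho+1}}\Big)^k .
\end{equation*}
Since $Tx^\varrho/k^{\varrho+1}\to9$, this is at least $n^{1-\varrho}e^k$ for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmLearn}}\label{SecProofLearn}

We use two known results. First, a real random variable $Y$ in the sum of the Wiener chaoses of order at most $K$ satisfies $\E[Y^4]^{1/2}\le3^K\E[Y^2]$ (see \cite[Theorem~5.10]{Janson}). Second, let $\mathcal V\subset L^2(\Omega)$ have dimension at most $n$, and suppose that $\E[Y^4]^{1/2}\le\mathsf h\,\E[Y^2]$ on $\mathcal V$ for some $\mathsf h>1$. Let $\|Y\|_M^2$ be the empirical second moment over $M$ independent samples, and let $\vartheta\in(0,1)$. Then \cite[Theorem~3.1]{Oliveira} states that, with probability at least $1-\vartheta$,
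\begin{equation}\label{EqOliveira}
\|Y\|_M^2\ge\Big(1-7\mathsf h\sqrt{\frac{n+2\log(2/\vartheta)}{M}}\Big)\|Y\|_{L^2}^2\qquad\text{for all }Y\in\mathcal V .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{ThmLearn}]
\emph{Upper bound.} Let $K:=\lceil\log M/\log\log\log M\rceil$ and $n:=\lfloor10^{-3}9^{-K}M\rfloor=M^{1-o(1)}$. Let $\mathcal V$ be spanned by those of $\eta_1,\dots,\eta_n$ that have chaos order at most $K$. Let $\overline X$ be the orthogonal projection of $X_T$ onto $\mathcal V\otimes H$, and put $Z:=X_T-\overline X$. By Lemma~\ref{LemChaos}, the part of $X_T$ of order greater than $K$ has second moment at most $K^{-(1-o(1))K}=M^{-(1-o(1))\psi(M)}$. With Theorem~\ref{ThmSharp}~(i) we get, uniformly over $\cC_L(H)$,
\begin{equation*}
\|Z\|_{L^2}\le M^{-(1-o(1))\frac{\psi(M)}{4+2\kappa}} .
\end{equation*}
Apply \eqref{EqOliveira} with $\mathsf h=3^K$ and $\vartheta=1/8$. For large $M$, with probability at least $7/8$, we have $\|Y\|_{L^2}^2\le2\|Y\|_M^2$ on $\mathcal V$. Summing over coordinates extends this to $\mathcal V\otimes H$. By Markov's inequality, $\|Z\|_M^2\le8\|Z\|_{L^2}^2$ with probability at least $7/8$.

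Let $\widehat X\in\mathcal V\otimes H$ be the least squares estimator of minimal norm. Then $\widehat X-\overline X$ is an orthogonal projection of $Z$ for the empirical inner product. On the intersection of the two events,
\begin{equation*}
\|\widehat X-\overline X\|_{L^2}^2\le2\|Z\|_M^2\le16\|Z\|_{L^2}^2 .
\end{equation*}
So the error is at most $5\|Z\|_{L^2}$ with probability at least $3/4$.

\emph{Lower bound.} By an isometry, we regard the solution $X_T$ from Theorem~\ref{ThmSharp}~(ii) as an element of $\cC_L(H)$. It suffices to show that $\mathcal E_M\ge\varepsilon:=e_M(X_T)/2$. Choose a finite-dimensional subspace $E\subset H$ whose orthogonal projection satisfies $\|X_T-P_EX_T\|_{L^2}\le\varepsilon$. Then $e_M(P_EX_T)\ge\varepsilon$.

Let $O$ be a Haar distributed orthogonal map of $E$, independent of the samples $(W^m,X_T^m)$ and extended by the identity on $E^\perp$. Conjugating the equation by $O$ shows that $OX_T\in\cC_L(H)$ for each value of $O$. We apply an arbitrary learning rule to the data $(W^m,OX_T^m)$.

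Condition on $(W^m,X_T^m)_{m\le M}$. Let $E'$ be the subspace of $E$ orthogonal to $X_T^1,\dots,X_T^M$, and put $O':=O(\id-2P_{E'})$. The maps $O$ and $O'$ have the same conditional law, and they produce the same data. Since $E'$ has codimension at most $M$ in $E$,
\begin{equation*}
\|OX_T-O'X_T\|_{L^2}=2\|P_{E'}X_T\|_{L^2}\ge2e_M(P_EX_T)\ge2\varepsilon .
\end{equation*}
The output of the rule is therefore at distance at least $\varepsilon$ from $OX_T$ or from $O'X_T$. These two events are equally likely, so the error is at least $\varepsilon$ with probability at least $1/2$. By Fubini's theorem, the same holds for some fixed $O$. Hence $\mathcal E_M\ge\varepsilon$.
\end{proof}

\end{document}
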